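\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\subs}{\sqsubseteq}
\newcommand{\dsubs}{\mathrel{\underset{\sim}{\sqsubset}}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\AC}{\ensuremath{\mathsf{AC}^0}}
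\newcommand{\PT}{\ensuremath{\mathsf{P}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\HSHI}{Horn-\ensuremath{\mathcal{SHI}}}
\newcommand{\dlhorn}{\ensuremath{\textit{DL-Lite}_{horn}^{\mathcal H}}}
\newcommand{\overview}[1]{\noindent\fbox{\begin{minipage}{0.975\textwidth}
\textsc{Overview:} #1\end{minipage}}\medskip}

\title{\Large\bfseries Conjunctive Query Answering under Rational Closure
beyond \emph{DL-Lite}: A Data Complexity Dichotomy for Defeasible \HSHI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casini and Straccia showed that conjunctive query answering under Rational
Closure (RC) is in \AC{} in data complexity for defeasible \dlhorn. They left
open whether richer Horn Description Logics also keep their classical
complexity. We settle this for data complexity and every defeasible \HSHI{}
ontology, with no restriction on the vocabulary of data and queries. If the
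ontology has the \emph{least extension property}, a weakening of their unique
extension property, then every union of conjunctive queries is in \PT.
Otherwise some tree-shaped conjunctive query is \coNP-complete. Suppose in
addition that the classical translation of the ontology admits rewritings into
unions of conjunctive queries, as it does for \emph{DL-Lite}. Then in the first
case every query is first-order rewritable, and it is decidable which case
applies.
\end{abstract}

\section{Introduction}

\emph{Rational Closure} (RC)~\cite{LM92} is a standard way of reasoning with
statements that admit exceptions, and it has been adapted to many
\emph{Description Logics} (DLs)~\cite{Britz21,CS10,CSM19,GGOP15}. In the
presence of data, RC takes each individual to be as typical as possible. This
may be achievable in several incomparable ways, because the typicality of one
individual can exclude that of another. A query answer has to hold in all of
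them.

Casini and Straccia~\cite{CS26} proved that this does not happen in defeasible
\dlhorn. They call this the \emph{unique extension property}, and use it to show
that answering \emph{Unions of Conjunctive Queries} (UCQs) is in \AC{} in data
complexity. They propose as future work to find out whether the Horn DLs behind
OWL~2~RL also keep their classical complexity under RC.

In this paper we determine exactly which defeasible \HSHI{} ontologies do so
with respect to \PT, and which of the classically rewritable ones do so with
respect to \AC. The language contains \dlhorn{} and $\mathcal{EL}_\bot$. It has
qualified existential restrictions on both sides of strict and defeasible
inclusions, inverse roles, role inclusions and transitive roles. The dividing
line is the \emph{least extension property}: on every satisfiable ABox, one of
the extensions is contained in all the others.

Our contribution, stated formally in Theorem~\ref{thm:main}, is the following.
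All bounds concern data complexity, and ABoxes and queries may use any concept
and role names.
\begin{enumerate}
\item If an ontology has the least extension property, every UCQ is in \PT. The
algorithm uses linear programming to find the least extension without
enumerating the others.
\item If, moreover, the classical translation of the ontology is
UCQ-rewritable, every UCQ has a first-order rewriting over the plain ABox and is
thus in \AC. The \AC{} theorem of~\cite{CS26} is a special case. The result also
covers ontologies that do not have unique extensions.
\item If the property fails, some tree-shaped conjunctive query is
\coNP-complete. This happens already for a two-axiom ontology in the common
fragment of $\mathcal{EL}_\bot$ and OWL~2~RL. So, unless $\PT=\mathsf{NP}$, the
question of~\cite{CS26} has a negative answer for these languages as a whole.
\item For ontologies with a UCQ-rewritable classical translation, the least
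extension property is decidable.
\end{enumerate}

Section~\ref{sec:back} fixes the classical notions. Section~\ref{sec:def}
recalls the semantics and introduces the least extension property.
Section~\ref{sec:qa} gives the algorithm and the rewriting, and
Section~\ref{sec:comp} the lower bound and the main theorem.
Sections~\ref{sec:rel} and~\ref{sec:concl} discuss related work and what remains
open. The proofs are in the appendixes.

\section{Background}\label{sec:back}

\overview{This section fixes the syntax of \HSHI, the queries and the notion of
rewriting. It contains no new results.}

\subsection{The language}

There are countably many concept names $A$ and role names $P$. A \emph{role} $R$
is a role name $P$ or its inverse $P^-$. \emph{Concepts} are given by
\[
C,D ::= \top \mid \bot \mid A \mid C\sqcap D \mid \exists R.C .
\]
A \emph{TBox} $\T$ is a finite set of concept inclusions $C\subs D$, role
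inclusions $R\subs S$ and transitivity axioms for role names, with the usual
semantics. Any \HSHI{} TBox can be normalised to this syntax. For example,
$C\subs\neg D$ becomes $C\sqcap D\subs\bot$, and $C\subs\forall R.D$ becomes
$\exists R^-.C\subs D$. In \dlhorn{} there are no transitivity axioms, and every
existential restriction has the form $\exists R.\top$.

We write $\subs^*$ for the reflexive and transitive closure of the role
inclusions and their inverses. A role is \emph{transitive} if it or its inverse
is declared so.

An \emph{ABox} $\A$ consists of a finite non-empty set $\Ind(\A)$ of individuals
and finitely many assertions $A(a)$ and $P(a,b)$ about them. Distinct
individuals denote distinct elements. We view ABoxes as relational structures,
so that homomorphisms, connectedness and distance make sense. The sub-ABox
induced by a set $X$ of individuals is $\A|_X$.

\subsection{Queries and rewritings}

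A \emph{Conjunctive Query} (CQ) is an existentially quantified conjunction of
atoms, whose free variables are its \emph{answer variables}. Individuals in a
query are treated as further answer variables. A UCQ is a disjunction of CQs.
It is \emph{rooted} if in each CQ every variable is connected to an answer
variable. A concept $C$ without $\bot$ can be read as a tree-shaped CQ $C(x)$.
We write $\T\cup\A\models q(\vec a)$ for classical entailment.

\begin{proposition}[\cite{ORS11}]\label{prop:classical}
For a fixed \HSHI{} TBox $\T$ and a fixed UCQ $q$, consistency of $\T\cup\A$ and
$\T\cup\A\models q(\vec a)$ are decidable in time polynomial in $|\A|$.
\end{proposition}

A TBox $\T$ is \emph{UCQ-rewritable} if two conditions hold. First, some Boolean
UCQ is true in exactly those ABoxes that are inconsistent with $\T$. Second, for
every UCQ $q$ there is a UCQ whose answers in any consistent ABox $\A$ are the
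tuples $\vec a$ with $\T\cup\A\models q(\vec a)$. Allowing arbitrary first-order
formulas as rewritings gives the same notion~\cite{BHLW16,Rossman08}. Every
\dlhorn{} TBox is UCQ-rewritable~\cite{ACKZ09,Calvanese13}.

\section{Defeasible \HSHI}\label{sec:def}

\overview{Section~\ref{sec:sem} recalls the semantics of~\cite{Britz21,CS26}.
Section~\ref{sec:lab} restates it in terms of finite labellings of the ABox.
Section~\ref{sec:lep} introduces the least extension property.}

\subsection{Rational Closure with ABox: semantics}\label{sec:sem}

A \emph{Defeasible Inclusion} (DI) has the form $C\dsubs D$ for concepts $C,D$.
An \emph{ontology} is a pair $\Ont=\langle\T,\D\rangle$ of a TBox and a finite
set of DIs. A \emph{ranked interpretation} is an interpretation $\I$ with a
\emph{height} function $h\colon\Delta^\I\to\mathbb N$ whose image is an initial
segment of $\mathbb N$. It satisfies $C\dsubs D$ if all elements of least height
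in $C^\I$ belong to $D^\I$.

The \emph{big ranked model} $\M$ of $\Ont$ is the disjoint union of all ranked
models of $\Ont$ over a fixed countably infinite domain, where each element
keeps its height. We assume throughout that there is at least one such model.
Then $\M$ is itself a ranked model of $\Ont$.

\begin{definition}[RC-answer, \cite{CS26}]
A \emph{placement} of $\A$ is an injective map from $\Ind(\A)$ into $\M$ under
which all assertions of $\A$ hold. The ABox is \emph{satisfiable} if it has a
placement. A placement is \emph{minimal} if its vector of heights is minimal,
in the pointwise order, among those of all placements. A tuple $\vec a$ of
individuals is an \emph{RC-answer} to $q$ if $q(\vec a)$ holds in $\M$ under
every minimal placement.
\end{definition}

\begin{remark}\label{rem:rooted}
A component of a CQ without answer variables has a truth value in $\M$ that does
not depend on $\A$. Such components can be eliminated once and for all, so it
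suffices to treat rooted UCQs. One may prefer to evaluate them classically, by
taking Point~3 of Proposition~\ref{prop:red} below as the definition for all
UCQs. One may also require, as~\cite{CS26} does, that a single CQ of the union
be entailed. Our results hold under these readings too, with the same proofs.
\end{remark}

The \emph{rank} $\rk(d)$ of a DI $d=C\dsubs D$ is the least height of an
instance of $C$ in $\M$, or $\infty$ if there is none. These are the ranks of
the usual RC construction~\cite{Britz21}. Let $m$ be one more than the largest
finite rank, or $0$ if no rank is finite. Following~\cite{CSM19,CS26}, we take
reserved concept names $\delta_0,\dots,\delta_m$ and put
\begin{align*}
\T^0&=\T\cup\{C\subs\bot \mid C\dsubs D\in\D \text{ has rank }\infty\},\\
\T^\delta&=\T^0\cup\{\delta_i\sqcap C\subs D \mid
 C\dsubs D\in\D \text{ has finite rank} \ge i\}.
\end{align*}
We call $\T^\delta$ the \emph{classical translation} of $\Ont$. We call $\Ont$
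\emph{classically rewritable} if $\T^\delta$ is UCQ-rewritable, where ABoxes may
mention the $\delta_i$. For $\rho\colon\Ind(\A)\to\{0,\dots,m\}$, let
\[
\A^\rho=\A\cup\{\delta_{\rho(a)}(a)\mid a\in\Ind(\A)\}.
\]
We say that $\rho$ is \emph{feasible} if $\T^\delta\cup\A^\rho$ is consistent.

\subsection{Types and labellings}\label{sec:lab}

Let $\cl$ be the least set that contains $\top$ and all subconcepts of $\Ont$,
and contains $\exists S.C$ whenever $\exists R.C\in\cl$ and $S\subs^*R$ is
transitive. A \emph{type} is a set
$\tp_\I(e)=\{C\in\cl\mid e\in C^\I\}$, where $e$ is an element of a model $\I$
of $\T^0$. The \emph{level} $\lev(t)$ of a type $t$ is the least $i\le m$ such
that $C\in t$ implies $D\in t$ for every DI $C\dsubs D$ of finite rank at least
$i$.

For types $s,t$, write $s\to_R t$ if the following hold for every
$\exists S.C\in\cl$ with $R\subs^*S$:
\begin{itemize}
\item $C\in t$ implies $\exists S.C\in s$;
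\item if $S$ is transitive, $\exists S.C\in t$ implies $\exists S.C\in s$.
\end{itemize}
The pair $(s,t)$ is \emph{$P$-compatible} if $s\to_P t$ and $t\to_{P^-}s$.

\begin{definition}[Labelling]
A \emph{labelling} of $\A$ is a map $\lambda$ from $\Ind(\A)$ to types such that
$A\in\lambda(a)$ for all $A(a)\in\A$ with $A\in\cl$, and
$(\lambda(a),\lambda(b))$ is $P$-compatible for all $P(a,b)\in\A$. A labelling
$\kappa$ \emph{improves $\lambda$ at $a$} if
$\lev\circ\kappa\le\lev\circ\lambda$ and $\lev(\kappa(a))<\lev(\lambda(a))$. A
labelling is \emph{optimal} if it cannot be improved at any individual.
\end{definition}

Inclusion and intersection of labellings are taken pointwise. The
\emph{labelling of a model} $\I$ of $\T^0\cup\A$ is the map
$a\mapsto\tp_\I(a)$.

\begin{proposition}\label{prop:lab}\
\begin{enumerate}
\item The labelling of a model of $\T^0\cup\A$ is a labelling of $\A$.
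Conversely, every labelling $\lambda$ is the labelling of a countable model
$\I_\lambda$ in which the role names outside $\Ont$ hold only of the asserted
pairs.
\item If $s,t$ are types, so is $s\cap t$, and
$\lev(s\cap t)\le\max(\lev(s),\lev(t))$. The $P$-compatible pairs are closed
under componentwise intersection. Hence labellings are closed under
intersection.
\end{enumerate}
\end{proposition}

The next proposition is a version, for queries, of the description of RC by
minimal rank assignments in~\cite{GGOP15}.

\begin{proposition}\label{prop:red}
An ABox $\A$ is satisfiable iff it has a labelling. A map $\rho$ is feasible iff
$\lev\circ\lambda\le\rho$ for some labelling $\lambda$. The minimal feasible
maps are the maps $\lev\circ\lambda$ with $\lambda$ optimal, and they are also
the height vectors of the minimal placements. For a rooted UCQ $q$, the
following are equivalent:
\begin{enumerate}
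\item $\vec a$ is an RC-answer to $q$;
\item $q(\vec a)$ holds in every model of $\T^0\cup\A$ whose labelling is
optimal;
\item $\T^\delta\cup\A^\rho\models q(\vec a)$ for every minimal feasible $\rho$.
\end{enumerate}
\end{proposition}

In particular, satisfiability is a classical consistency test, and from now on
we only query satisfiable ABoxes. Whether $\lambda$ can be improved at $a$ is
also a single classical test: lower $\lev\circ\lambda$ by one at $a$, if
possible, and check feasibility.

\subsection{The least extension property}\label{sec:lep}

For each minimal feasible $\rho$ there is a least labelling with level vector
$\rho$. We call it an \emph{extension}. The \emph{unique extension property}
of~\cite{CS26} says that every satisfiable ABox has just one minimal feasible
map. We ask only that one extension be contained in all the others.

\begin{definition}[Least extension property]
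For a satisfiable ABox $\A$, let $\gamma_\A$ be the intersection of all optimal
labellings of $\A$. The ontology has the \emph{least extension property} if
$\gamma_\A$ is optimal for every satisfiable $\A$.
\end{definition}

\begin{proposition}\label{prop:least}
Suppose that $\gamma_\A$ is optimal, and let $\rho_\A=\lev\circ\gamma_\A$. Then
$\vec a$ is an RC-answer to a rooted UCQ $q$ iff
$\T^\delta\cup\A^{\rho_\A}\models q(\vec a)$.
\end{proposition}

\begin{proposition}\label{prop:lite}
The unique extension property implies the least extension property. Every
defeasible \dlhorn{} ontology has both and is classically rewritable.
\end{proposition}

In the following two examples all DIs have rank $0$. The TBox $\T^\delta$ is a
non-recursive Datalog program with constraints, so both ontologies are
classically rewritable. We call an individual \emph{typical} if it has level~$0$.

\begin{example}\label{ex:hard}
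Let $\T=\{B\sqcap\exists P.B\subs\bot\}$ and $\D=\{A\dsubs B\}$. In the ABox
$\{A(a),A(b),P(a,b)\}$ either individual can be typical, but not both. One
extension contains $B(a)$ and the other $B(b)$. Their intersection gives level
$1$ to both individuals and is not optimal. So the least extension property
fails. \qed
\end{example}

\begin{example}\label{ex:easy}
Let
\begin{align*}
\T&=\{\exists P.G\subs B,\ A\sqcap E\subs\bot,\ A\sqcap F\subs\bot\},\\
\D&=\{A\dsubs B,\ F\dsubs G,\ \exists P.G\dsubs E\}.
\end{align*}
The ABox $\{A(a),P(a,b),F(b)\}$ has two extensions. If $a$ is typical, we obtain
$B(a)$. If $b$ is typical, we obtain $G(b)$ and $B(a)$, and $a$ is not typical.
Thus $B(a)$ follows although no individual is typical in both extensions. This
ontology lacks the unique extension property. It has the least extension
property, as verified in Appendix~\ref{app:def}. \qed
\end{example}

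\section{Query Answering under RC}\label{sec:qa}

\overview{By Proposition~\ref{prop:least}, under the least extension property it
suffices to find $\gamma_\A$. Section~\ref{sec:alg} does this in polynomial
time. Section~\ref{sec:rew} does it by first-order formulas when the ontology is
classically rewritable.}

\subsection{Computing the least extension}\label{sec:alg}

Some extension is easily found by lowering levels greedily, but it need not be
the least one. Reasoning on an unravelling of the ABox is not sound either,
since a conflict may use the typicality of one individual several times. In
Example~\ref{ex:hard}, the individual of $\{A(a),P(a,a)\}$ cannot be typical,
whereas an individual of any longer $P$-cycle can. We therefore work with
probability distributions on triples of individuals, as in the Sherali--Adams
relaxation~\cite{SA90}.

\begin{definition}[Fractional labelling]
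A \emph{fractional labelling} $\mu$ of $\A$ gives, for each non-empty
$X\subseteq\Ind(\A)$ with $|X|\le3$, a probability distribution $\mu_X$ on the
labellings of $\A|_X$. We require that $\mu_Y$ be the marginal of $\mu_X$
whenever $Y\subseteq X$.
\end{definition}

For individuals $a,b,c$, not necessarily distinct, let $\mu_{abc}(s,t,u)$ be the
probability that they receive the types $s,t,u$. We use $\mu_{ab}(s,t)$ and
$\mu_a(s)$ in the same way.

If $\mu_a(s)>0$, the \emph{conditioned ABox} $\A_{a,s}$ is defined as follows.
\begin{itemize}
\item Its individuals are the pairs $(b,t)$ with $\mu_{ab}(s,t)>0$.
\item It contains $A((b,t))$ if $A(b)\in\A$.
\item It contains $P((b,t),(c,u))$ if $P(b,c)\in\A$ and $\mu_{abc}(s,t,u)>0$.
\end{itemize}
The map $\pi_{a,s}\colon(b,t)\mapsto t$ is a labelling of $\A_{a,s}$. Note that
$(a,s)$ is the only individual of $\A_{a,s}$ with first component $a$.

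\medskip
\noindent\fbox{\begin{minipage}{0.975\textwidth}
\textbf{Procedure} $\mathtt{LeastExtension}(\A)$, for a satisfiable ABox $\A$
\begin{enumerate}
\item For each individual $a$, let $L(a)$ be the set of all types.
\item Among the fractional labellings with $\mu_a(s)=0$ for all $a$ and all
$s\notin L(a)$, compute a rational one $\mu$ with the largest support.
\item If there are $a,s$ with $\mu_a(s)>0$ such that $\pi_{a,s}$ can be improved
at $(a,s)$, remove $s$ from $L(a)$ for one such pair and go to Step~2.
\item Return the map $\eta\colon a\mapsto\bigcap\{s\mid\mu_a(s)>0\}$.
\end{enumerate}
\end{minipage}}
\medskip

\begin{proposition}\label{prop:alg}
For every fixed ontology, $\mathtt{LeastExtension}$ runs in polynomial time and
returns a labelling $\eta\subseteq\gamma_\A$. If the ontology has the least
extension property, then $\eta=\gamma_\A$.
\end{proposition}

The idea for the second claim is to turn the final $\mu$ into an optimal
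labelling of a large and highly symmetric ABox lying over $\A$. The least
extension of that ABox is invariant under all its automorphisms. It therefore
descends to $\A$.

\begin{remark}\label{rem:check}
The procedure can be used without knowing whether the property holds. We test in
polynomial time whether $\eta$ is optimal. If it is, then $\eta=\gamma_\A$ and
Proposition~\ref{prop:least} gives the correct answers on $\A$. If it is not,
the ontology lacks the least extension property.
\end{remark}

\subsection{Query rewriting}\label{sec:rew}

In \dlhorn{} the rank of an individual can be read off the assertions that
mention it. This is no longer so in general, but for classically rewritable
ontologies the ranks in the least extension remain first-order definable.

\begin{proposition}\label{prop:fo}
Let $\Ont$ be classically rewritable and have the least extension property. Then
there are first-order formulas $\varphi_0(x),\dots,\varphi_m(x)$ such that, for
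every satisfiable $\A$ and every individual $a$,
\[
\A\models\varphi_i(a)\quad\text{iff}\quad\rho_\A(a)=i .
\]
\end{proposition}

The same analysis shows that a failure of the property is witnessed by an ABox
of bounded treewidth. This gives the following.

\begin{proposition}\label{prop:dec}
It is decidable whether a classically rewritable ontology has the least
extension property, given its ranks and the classical rewritings of
inconsistency and of the queries $C(x)$ for the $\bot$-free $C\in\cl$.
\end{proposition}

\section{Computational Complexity}\label{sec:comp}

\overview{This section shows that the least extension property is necessary for
tractability, unless $\PT=\mathsf{NP}$, and states the main theorem.}

The \emph{data complexity} of $q$ with respect to $\Ont$ is the complexity of
deciding, given $\A$ and $\vec a$, whether $\vec a$ is an RC-answer to $q$. An
\emph{RC-rewriting} of $q$ is a first-order formula whose answers in every
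satisfiable ABox are the RC-answers to $q$. It is evaluated over the ABox alone,
with no table of ranks.

\begin{proposition}\label{prop:hard}
If $\Ont$ lacks the least extension property, there is a tree-shaped CQ with one
answer variable whose data complexity is \coNP-hard under \AC{} reductions. The
query uses some role names that do not occur in $\Ont$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\Ont$ be a defeasible \HSHI{} ontology. In data complexity, every UCQ is in
\coNP, and the following hold.
\begin{enumerate}
\item If $\Ont$ has the least extension property, every UCQ is in \PT.
\item If $\Ont$ has the least extension property and is classically rewritable,
every UCQ has an RC-rewriting and is in \AC.
\item If $\Ont$ lacks the least extension property, some tree-shaped CQ is
\coNP-complete. This CQ is not in \AC{} and has no RC-rewriting.
\end{enumerate}
For classically rewritable $\Ont$, given as in Proposition~\ref{prop:dec}, it is
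decidable whether Point~2 or Point~3 applies.
\end{theorem}

Thus, if $\PT\neq\mathsf{NP}$, all CQs are tractable exactly when $\Ont$ has the
least extension property. For classically rewritable $\Ont$, all CQs are in
\AC{} exactly when $\Ont$ has the property, and this needs no complexity
assumption.

By Proposition~\ref{prop:lite}, Point~2 contains the \AC{} bound of~\cite{CS26}.
Example~\ref{ex:easy} falls under Point~2 although it does not have unique
extensions. Example~\ref{ex:hard} falls under Point~3. The bound in Point~1
cannot be lowered in general, because $\mathcal{EL}$ has \PT-hard queries even
without DIs~\cite{Calvanese13}.

\section{Related Work}\label{sec:rel}

The closest work is~\cite{CS26}, from which we take the query semantics and the
question. The big ranked model is due to~\cite{Britz21}, and the encoding of DIs
by $\delta$-atoms to~\cite{CSM19}. That an ABox may have several extensions is
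shown in~\cite{CS10,CSM19}, and minimal rank assignments are used for
$\mathcal{ALC}$ in~\cite{GGOP15}. These assignments resemble the repairs of
inconsistency-tolerant query answering~\cite{Lembo10}, except that only
typicality assumptions may be withdrawn.

Haldimann, Ortiz and \v{S}imkus~\cite{HOS25} study the data complexity of a form
of defeasible reasoning in $\mathcal{ALCI}$ with closed predicates. They obtain
hardness for the second level of the polynomial hierarchy and a tractable
fragment. Lutz, Mani\`ere and Nolte~\cite{LMN23} determine the complexity of
queries under circumscription for a range of DLs. These results concern
languages or fragments. We know of no earlier classification of individual
ontologies under RC.

For classical semantics, such classifications were initiated by Lutz and
Wolter~\cite{LW17}. The least extension property is an analogue of their
materializability. Our lower bound adapts their argument, which goes back to
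Schaerf~\cite{Schaerf93}. Their upper bound for TBoxes of depth one relies on
tree unravellings, which do not preserve optimality of labellings.

Our algorithm borrows from constraint satisfaction. The link between linear
programming and symmetric operations is from~\cite{Kun12}, solutions of largest
support are used in~\cite{BGWZ20}, and repeated removal of values
in~\cite{CZ23}. What is added here is the treatment of minimality, which is not
preserved by homomorphisms, through the conditioned ABoxes. The rewriting
combines locality with finite covers of large girth, in the manner of
Otto~\cite{Otto04}, and uses the composition method
of~\cite{EGT16,Makowsky04}.

\section{Conclusion and Future Work}\label{sec:concl}

\paragraph{Contribution}
For defeasible \HSHI{} ontologies we have shown that, in data complexity:
\begin{itemize}
\item the least extension property puts all UCQs in \PT, and its failure makes
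some CQ \coNP-complete;
\item for classically rewritable ontologies this becomes a decidable dichotomy
between first-order rewritability and \coNP-completeness.
\end{itemize}

\paragraph{Future Work}
We do not know whether the least extension property is decidable without
classical rewritability, although Remark~\ref{rem:check} makes the algorithm
usable regardless. We have not studied combined complexity or the size of the
rewritings. Nominals, role chains and number restrictions are not covered, so
the positive results do not reach all of OWL~2~RL. Functional roles appear to
need a new idea, as our symmetric ABoxes do not respect them.

\appendix
\section*{Appendixes}

\section{Proofs of Section~\ref{sec:def}: Defeasible \HSHI}\label{app:def}

\begin{proof}[Proof of Proposition~\ref{prop:lab}]
\emph{Point 1.} The first claim is immediate from the semantics. For the
converse, choose for each individual $a$ a countable model of $\T^0$ in which
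$a$ has type $\lambda(a)$ and all names outside $\Ont$ are empty. Let $\J$ be
the disjoint union of these models. Obtain $\I_\lambda$ by adding the assertions
of $\A$ to $\J$ and closing under the role inclusions and transitivity axioms.
It suffices to show, by induction on concepts, that each concept in $\cl$ has
the same extension in $\J$ and $\I_\lambda$.

For concept names this holds by the definition of a labelling. The only
non-trivial case is the inclusion
$(\exists R.C)^{\I_\lambda}\subseteq(\exists R.C)^\J$. Call $(e,f)$ a
\emph{basic $S$-edge} if it is in $S^\J$, or $P(e,f)\in\A$ with $P\subs^*S$, or
$P(f,e)\in\A$ with $P^-\subs^*S$. Every pair in $R^{\I_\lambda}$ is a basic
$R$-edge, or is joined by a path of basic $S$-edges for some transitive
$S\subs^*R$.

Let $(e,f)\in R^{\I_\lambda}$ and $f\in C^{\I_\lambda}=C^\J$. If $(e,f)$ is a
basic $R$-edge, then $e\in(\exists R.C)^\J$, by compatibility when the edge is
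asserted. Otherwise we go backwards along the path. Each node before $f$ is in
$(\exists S.C)^\J$, by compatibility for asserted edges and by transitivity of
$S^\J$ for the others. So $e\in(\exists S.C)^\J\subseteq(\exists R.C)^\J$.

\emph{Point 2.} In a direct product we have $C^{\I\times\J}=C^\I\times C^\J$ for
every concept $C$. Hence a product of models of $\T^0$ is a model of $\T^0$, and
$\tp_{\I\times\J}(e,f)=\tp_\I(e)\cap\tp_\J(f)$. Levels and compatibility are
defined by implications between membership statements, and these are preserved
by intersection.
\end{proof}

\begin{lemma}\label{lem:big}\
\begin{enumerate}
\item $\M$ is a model of $\T^0$, and $\lev(\tp_\M(e))\le h(e)$ for all $e$.
\item Every countable model $\I$ of $\T^0$ is isomorphic to a union of connected
components of $\M$, in such a way that each $e$ gets height $\lev(\tp_\I(e))$.
\end{enumerate}
\end{lemma}

\begin{proof}
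\emph{Point 1.} Antecedents of rank $\infty$ are empty in $\M$. Let $C\dsubs D$
have finite rank at least $h(e)$, and let $e\in C^\M$. Then $e$ has least height
in $C^\M$, so $e\in D^\M$.

\emph{Point 2.} For each DI of finite rank $r$, pick one of the models forming
$\M$ that has an instance of its antecedent at height $r$. Let $\J$ be the
disjoint union of these finitely many models and one more of them. Then $\J$ is
a countably infinite ranked model in which the heights $0,\dots,m-1$ occur. Add
$\I$ disjointly, giving each $e$ the height $\lev(\tp_\I(e))\le m$.

The heights form an initial segment, and the union satisfies $\T^0$, hence $\T$
and the DIs of rank $\infty$. Let $C\dsubs D$ have finite rank $r$. The
instances of $C$ of least height in the union have height at most $r$. Those in
$\J$ belong to $D$ because $\J$ is a ranked model. Those in $\I$ belong to $D$
by the definition of level. So the union is a countably infinite ranked model of
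$\Ont$, and a copy of it is part of $\M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
If we forget the $\delta_i$, the models of $\T^\delta\cup\A^\rho$ are exactly
the models of $\T^0\cup\A$ whose labelling $\lambda$ satisfies
$\lev\circ\lambda\le\rho$. For the direction from right to left, interpret
$\delta_i$ as $\rho^{-1}(i)$. Together with Proposition~\ref{prop:lab}, this
proves the claims on feasible maps and the equivalence of Points 2 and 3.

By Lemma~\ref{lem:big}, a placement makes $\M$ a model of $\T^0\cup\A$ whose
level vector is at most the height vector. Conversely, for any labelling
$\lambda$, the copy of $\I_\lambda$ in $\M$ gives a placement with height vector
$\lev\circ\lambda$. So placements exist iff labellings do, and the minimal
height vectors are the minimal level vectors. In particular a minimal placement
has an optimal labelling, and Point~2 implies Point~1.

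Finally, let $\I$ be a counterexample to Point~2. By the L\"owenheim--Skolem
theorem we may take it countable. Its copy in $\M$ gives a minimal placement.
Since $q$ is rooted, any match of $q(\vec a)$ would lie inside this copy. So
Point~1 fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:least}]
The map $\rho_\A$ is minimal feasible, so Proposition~\ref{prop:red} gives the
direction from left to right. Conversely, let $\I$ be a model of $\T^0\cup\A$
with an optimal labelling $\lambda$ in which $q(\vec a)$ fails. The product
$\I\times\I_{\gamma_\A}$, with $a$ interpreted as $(a,a)$, has the labelling
$\lambda\cap\gamma_\A=\gamma_\A$. So it expands to a model of
$\T^\delta\cup\A^{\rho_\A}$. It maps homomorphically to $\I$, so $q(\vec a)$
fails in it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lite}]
If all optimal labellings have the same level vector $\rho$, then
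$\lev\circ\gamma_\A\le\rho$ by Proposition~\ref{prop:lab}. Hence $\gamma_\A$ is
optimal.

In \dlhorn{} all existential restrictions have the form $\exists R.\top$, and no
role is transitive. So $s\to_R t$ is a condition on $s$ alone. The types of
different individuals can then be chosen independently, and there is a unique
minimal level vector. Also, $\T^\delta$ is a \dlhorn{} TBox and is therefore
UCQ-rewritable.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:easy}]
Let $\A$ be satisfiable. The names $A$ and $F$ are never derived, and no
individual has both. Call an $A$-individual \emph{blocked} if it has a
$P$-successor for which $G$ is asserted. A set $X$ of individuals can be typical
simultaneously iff it contains no blocked individual and no $a,b$ with
$A(a),P(a,b),F(b)\in\A$.

Let $X^*$ consist of all individuals except the blocked ones and the
$F$-individuals with an unblocked $P$-predecessor in $A$. This is a maximal such
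set. Let $X$ be any other maximal one. The members of $X^*$ outside $A$ take
part in no conflict with an unblocked individual, so they belong to $X$.

An $A$-individual $a\in X^*$ contributes only the fact $B(a)$, which has no
further consequences. If $a\notin X$, then by maximality $X$ contains some $b$
with $P(a,b),F(b)\in\A$. This yields $G(b)$ and again $B(a)$. So the extension
for $X^*$ is contained in the extension for $X$.
\end{proof}

\section{Proofs of Section~\ref{sec:qa}: Query Answering under RC}

We use the following immediate fact throughout. Let $p\colon\A'\to\A$ be a
homomorphism and $\lambda$ a labelling of $\A$. Then $\lambda\circ p$ is a
labelling of $\A'$. If $\kappa$ improves $\lambda$ at $p(u)$, then
$\kappa\circ p$ improves $\lambda\circ p$ at $u$. We say that improvements
\emph{pull back}.

\begin{lemma}\label{lem:sym}
Let $p\colon\A'\to\A$ be a homomorphism that is onto the individuals and onto
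the assertions of $\A$. Suppose that whenever $p(u)=p(v)$, some automorphism of
$\A'$ maps $u$ to $v$. If $\A'$ is satisfiable and $\gamma_{\A'}$ is optimal,
then $\gamma_{\A'}=\nu\circ p$ for an optimal labelling $\nu$ of $\A$.
\end{lemma}

\begin{proof}
Automorphisms permute the optimal labellings, so they fix $\gamma_{\A'}$. Hence
$\gamma_{\A'}=\nu\circ p$ for some map $\nu$. It is a labelling because every
assertion of $\A$ has a preimage. It is optimal because improvements pull back.
\end{proof}

\subsection*{Section~\ref{sec:alg}: Computing the least extension}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
\emph{Optimal labellings survive.} We show that $\lambda(a)\in L(a)$ holds
throughout, for every optimal $\lambda$ and every $a$. Suppose it holds when
Step~2 is entered. The point masses on the restrictions of $\lambda$ form a
solution of the constraints in that step. So these constraints are solvable, and
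since $\mu$ has the largest support,
\begin{equation}\label{eq:supp}
\mu_{abc}(\lambda(a),\lambda(b),\lambda(c))>0\quad\text{for all }a,b,c.
\end{equation}
Fix $a$ and let $s=\lambda(a)$. By~\eqref{eq:supp}, the map
$f\colon b\mapsto(b,\lambda(b))$ is a homomorphism from $\A$ to $\A_{a,s}$, and
$\pi_{a,s}\circ f=\lambda$. An improvement of $\pi_{a,s}$ at $(a,s)$ would pull
back to an improvement of $\lambda$ at $a$. So $s$ is not removed from $L(a)$.

\emph{Running time.} The number of types is a constant. Each round removes an
element from some $L(a)$, so there are $O(|\Ind(\A)|)$ rounds. The constraints
of Step~2 form a linear program of polynomial size. Maximising each variable in
turn and averaging the solutions gives a rational solution of largest support.
Step~3 makes polynomially many consistency tests on ABoxes of polynomial size,
so Proposition~\ref{prop:classical} applies.

\emph{The output.} Let $\mu$ be the final fractional labelling. For
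$P(a,b)\in\A$, the pair $(\eta(a),\eta(b))$ is the intersection of the pairs in
the support of $\mu_{ab}$, which are $P$-compatible. Concept assertions are
clearly respected. So $\eta$ is a labelling, by Proposition~\ref{prop:lab}.
By~\eqref{eq:supp} it is contained in every optimal labelling, that is,
$\eta\subseteq\gamma_\A$.

It remains to prove $\gamma_\A\subseteq\eta$ under the least extension property.

\emph{A symmetric ABox.} Let $N$ be a common denominator of all values of $\mu$.
For words $x,y,z$ of length $N$ over the set of types, write
$(x,y,z)\sim\mu_{abc}$ if every triple $(s,t,u)$ equals $(x_i,y_i,z_i)$ for
exactly $N\mu_{abc}(s,t,u)$ positions $i$. Define $(x,y)\sim\mu_{ab}$ and
$x\sim\mu_a$ in the same way. We have:
\begin{quote}
(E) If $(x,y)\sim\mu_{ab}$ and $\mu_{abc}(x_1,y_1,u)>0$, there is $z$ with
$z_1=u$ and $(x,y,z)\sim\mu_{abc}$.
\end{quote}
Indeed, each pair $(s,t)$ occupies
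$N\mu_{ab}(s,t)=\sum_{u'}N\mu_{abc}(s,t,u')$ positions. We distribute the
letters $u'$ over these positions accordingly, and put $u$ at position~$1$. In
the same way one obtains a word with a prescribed first letter in the support of
$\mu_a$, and extends a word to a pair.

Let $\A'$ be the ABox whose individuals are the pairs $(b,y)$ with
$b\in\Ind(\A)$ and $y\sim\mu_b$. It contains $A((b,y))$ if $A(b)\in\A$. It
contains $P((b,y),(c,z))$ if $P(b,c)\in\A$ and $(y,z)\sim\mu_{bc}$. This ABox is
finite and is used only in the proof. The projection $p\colon(b,y)\mapsto b$ is
a homomorphism onto the individuals and assertions of $\A$. Permutations of the
$N$ positions act as automorphisms of $\A'$, transitively on each fibre of $p$.
The map $\pi\colon(b,y)\mapsto y_1$ is a labelling of $\A'$.

\emph{The labelling $\pi$ is optimal.} Suppose that $\kappa$ improves $\pi$ at
$(a,x)$, and let $s=x_1$, so that $\mu_a(s)>0$. For each individual $(b,t)$ of
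$\A_{a,s}$ put
\[
Y(b,t)=\{y\mid (x,y)\sim\mu_{ab},\ y_1=t\},\qquad
\kappa'(b,t)=\bigcap_{y\in Y(b,t)}\kappa(b,y).
\]
The sets $Y(b,t)$ are non-empty, and $Y(a,s)=\{x\}$. By
Proposition~\ref{prop:lab}, $\kappa'(b,t)$ is a type of level at most $\lev(t)$.
Moreover, $\kappa'(a,s)=\kappa(a,x)$ has level less than $\lev(s)$.

We check that $\kappa'$ is a labelling of $\A_{a,s}$. Concept assertions are
respected because $\kappa$ respects them. For an assertion $P((b,t),(c,u))$ of
$\A_{a,s}$, let
\[
Z=\{(y,z)\mid(x,y,z)\sim\mu_{abc},\ y_1=t,\ z_1=u\}.
\]
By (E), the two projections of $Z$ are exactly $Y(b,t)$ and $Y(c,u)$. Hence
$(\kappa'(b,t),\kappa'(c,u))$ is the componentwise intersection of the pairs
$(\kappa(b,y),\kappa(c,z))$ with $(y,z)\in Z$. Each of these pairs is
$P$-compatible, since $(y,z)\sim\mu_{bc}$ and so $P((b,y),(c,z))\in\A'$.
Therefore their intersection is $P$-compatible.

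So $\kappa'$ improves $\pi_{a,s}$ at $(a,s)$. This is impossible, because the
procedure has stopped.

\emph{Conclusion.} By the least extension property, $\gamma_{\A'}$ is optimal.
By Lemma~\ref{lem:sym}, it equals $\nu\circ p$ for an optimal labelling $\nu$ of
$\A$. Given $a,s$ with $\mu_a(s)>0$, choose $x\sim\mu_a$ with $x_1=s$. Then
\[
\gamma_\A(a)\subseteq\nu(a)=\gamma_{\A'}(a,x)\subseteq\pi(a,x)=s .
\]
Thus $\gamma_\A\subseteq\eta$.
\end{proof}

\subsection*{Section~\ref{sec:rew}: Query rewriting}

Let $\Ont$ be classically rewritable. Assertions with names outside $\Ont$ do
not affect labellings, so we consider only ABoxes over the finite signature of
$\Ont$. Let $k\ge2$ bound the number of variables of the CQs in the rewritings,
for $\T^\delta$, of inconsistency and of the queries $C(x)$ with $C\in\cl$ free
of $\bot$. Call a set of individuals \emph{small} if it is connected and has at
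most $k$ elements. We have:
\begin{itemize}
\item[(B1)] If $\rho$ is not feasible for $\A$, then $\rho|_X$ is not feasible
for $\A|_X$, for some small $X$.
\item[(B2)] If $\rho$ is feasible, $C\in\cl$ and
$\T^\delta\cup\A^\rho\models C(a)$, then
$\T^\delta\cup\A^\rho|_X\models C(a)$ for some small $X\ni a$.
\end{itemize}
To see this, take the image of a match of the rewriting. Then pass to a
connected component of it, which is possible because different components are
labelled independently. From (B1) we also get:
\begin{itemize}
\item[(B3)] If $\lambda$ cannot be improved at $a$, then there is a small
$X\ni a$ such that $\lambda|_X$ cannot be improved at $a$ in $\A|_X$.
\end{itemize}
If $\lambda(a)$ has level $0$, take $X=\{a\}$. Otherwise lower
$\lev\circ\lambda$ by one at $a$ and apply (B1). The resulting set contains $a$,
because $\lev\circ\lambda$ is feasible.

\begin{lemma}\label{lem:local}
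Let $\A$ be satisfiable, and let $\B$ be an induced sub-ABox that contains all
individuals at distance at most $3k$ from $a$. Then
$\gamma_\B(a)=\gamma_\A(a)$.
\end{lemma}

\begin{proof}
Let $V_j$ be the set of individuals at distance at most $j$ from $a$, and let
$C\in\cl$. We claim that $C\notin\gamma_\A(a)$ iff there is a feasible $\rho$
such that:
\begin{enumerate}
\item[(i)] $\T^\delta\cup\A^\rho\not\models C(a)$;
\item[(ii)] lowering $\rho$ at any one $b\in V_k$ destroys feasibility;
\item[(iii)] $\rho$ has the value $m$ outside $V_{2k}$.
\end{enumerate}

Suppose that $C\notin\lambda(a)$ for an optimal $\lambda$. Let $\rho$ agree with
$\lev\circ\lambda$ on $V_{2k}$ and be $m$ elsewhere. Then $\rho$ is feasible,
and $\I_\lambda$ shows~(i). Condition~(ii) follows from (B3), since a small set
that meets $V_k$ lies in $V_{2k}$.

Conversely, given $\rho$, take a minimal feasible $\sigma\le\rho$. Feasible maps
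are closed upwards, so $\sigma$ agrees with $\rho$ on $V_k$, by~(ii). By (i) and
(B2), $\T^\delta\cup\A^\sigma\not\models C(a)$. A model witnessing this has an
optimal labelling that omits $C$ at $a$. This proves the claim.

The claim applies to $\B$ too, with the same sets $V_k$ and $V_{2k}$. Let $\rho$
be any map satisfying~(iii). Since $\A$ is satisfiable, a small set on which
$\rho$ is not feasible must meet $V_{2k}$, and so it lies in $V_{3k}$. By (B1),
$\rho$ is feasible for $\A$ iff its restriction is feasible for $\B$. By (B2),
condition~(i) also has the same truth value in both. So the claim gives the same
result for $\A$ and $\B$.
\end{proof}

\paragraph{Covers.}
A \emph{bag} of $\A$ is a non-empty set of at most $k$ individuals. Let $H$ be
the bipartite graph that joins each bag to its members. For every $g$, there is
a finite graph covering $p\colon H'\to H$ of girth greater than $g$ whose deck
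transformations act transitively on each fibre.

This is a standard construction. Label the edges outside a spanning tree of $H$
by free generators. The non-empty closed non-backtracking walks of length at
most $g$ spell finitely many non-trivial elements of the free group. As free
groups are residually finite, these remain non-trivial in some finite quotient
$\Gamma$. Take for $H'$ the associated covering with vertex set
$V(H)\times\Gamma$.

Let $\A(H')$ be the following ABox. Its individuals are the vertices of $H'$
that lie over individuals. For each vertex over a bag $X$, its neighbours
correspond bijectively to $X$, and we put a copy of $\A|_X$ on them. Then $p$ is
a homomorphism from $\A(H')$ onto the individuals and assertions of $\A$. The
deck transformations are automorphisms of $\A(H')$. If $\A$ is satisfiable, so
is $\A(H')$.

\begin{lemma}\label{lem:cover}
Let $\A$ be satisfiable and $\A'=\A(H')$. If $\gamma_{\A'}$ is optimal, then
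$\gamma_\A$ is optimal and $\gamma_{\A'}=\gamma_\A\circ p$.
\end{lemma}

\begin{proof}
Let $\lambda$ be an optimal labelling of $\A$. We show that $\lambda\circ p$ is
optimal. Suppose it can be improved at $u$, and take the set $X$ given by (B3)
for $\lambda$ and $p(u)$. The vertex $u$ has a neighbour over the bag $X$. The
corresponding copy of $\A|_X$ is a homomorphism $f\colon\A|_X\to\A'$ such that
$p\circ f$ is the identity and $f(p(u))=u$. The improvement pulls back along
$f$, contrary to the choice of $X$.

By Lemma~\ref{lem:sym}, $\gamma_{\A'}=\nu\circ p$ with $\nu$ optimal. For every
optimal $\lambda$ we now have $\nu\circ p\subseteq\lambda\circ p$, and so
$\nu\subseteq\lambda$. Hence $\nu=\gamma_\A$.
\end{proof}

\paragraph{Unravellings.}
For $d\ge1$, consider the tree of non-backtracking walks in $H$ that start at
$a$ and have length at most $2d$. Let $\U_d(\A,a)$ be the ABox obtained from
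this tree in the way $\A(H')$ is obtained from $H'$. Its \emph{root} is the walk
of length $0$. It has treewidth less than $k$, and it maps homomorphically to
$\A$.

Suppose that $H'$ has girth greater than $4d+2$. Then $\U_d(\A,p(u))$ is
isomorphic to the sub-ABox of $\A(H')$ induced by the individuals at distance at
most $2d$ from $u$ in $H'$. This sub-ABox contains all individuals at distance
at most $d$ from $u$ in $\A(H')$.

\begin{lemma}\label{lem:mso}
For every $d\ge1$ and every formula $\psi(x)$ of monadic second-order logic
(MSO), there is a first-order formula $\varphi(x)$ such that, for all $\A$ and
$a$, we have $\A\models\varphi(a)$ iff $\psi$ holds at the root of $\U_d(\A,a)$.
\end{lemma}

\begin{proof}
By the \emph{theory} of a rooted structure we mean its MSO theory up to the
quantifier rank of $\psi$. There are finitely many theories. We use two standard
composition facts~\cite{EGT16,Makowsky04}.
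\begin{itemize}
\item If rooted structures are attached by their roots to the elements of a
fixed finite rooted structure, the theory of the result depends only on their
theories.
\item There is a threshold $\tau$ such that the theory of a family of structures
glued at their roots depends only on the number of members with each theory,
counted up to $\tau$.
\end{itemize}

For an individual $b$ and a set $X$ that is empty or a bag containing $b$,
define structures $W_j(b,X)$ with root $b$. Let $W_0(b,X)=\A|_{\{b\}}$. To form
$W_{j+1}(b,X)$, take for each bag $Y\ne X$ containing $b$ a copy of $\A|_Y$,
with $W_j(c,Y)$ attached at every $c\in Y\setminus\{b\}$. Glue all these
structures and $\A|_{\{b\}}$ at $b$. Then $\U_d(\A,a)=W_d(a,\emptyset)$.

Bags can be represented by $k$-tuples of individuals. Equality of bags and the
isomorphism type of $\A|_Y$ are first-order definable, and so is counting up to
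$\tau$ the bags with a first-order property. By induction on $j$ and the two
facts, the statement that $W_j(b,X)$ has a given theory is a first-order
property of $b$ and $X$.
\end{proof}

A labelling is a partition of the individuals into a fixed number of classes,
subject to first-order conditions. Hence MSO can express that a labelling is
optimal, that $\gamma_\A(x)$ equals a given type, and that $\gamma_\A$ is
optimal.

\begin{proof}[Proof of Proposition~\ref{prop:fo}]
Let $\A$ be satisfiable and $a$ an individual. Take $H'$ of girth greater than
$12k+2$, and take $u$ with $p(u)=a$. By the least extension property and
Lemma~\ref{lem:cover}, $\gamma_\A(a)=\gamma_{\A(H')}(u)$. By
Lemma~\ref{lem:local}, this is the value of $\gamma_\U$ at the root of
$\U=\U_{3k}(\A,a)$. That this value has level $i$ is an MSO property of $\U$ and
its root. Lemma~\ref{lem:mso} now gives $\varphi_i$.
\end{proof}

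\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Call a satisfiable ABox $\A$ a \emph{counterexample} if $\gamma_\A$ is not
optimal. We show that if there is one, then there is one of treewidth less than
$k$.

Let $\A$ be a counterexample, and let $\A'=\A(H')$ with $H'$ of girth greater
than $16k+2$. By Lemma~\ref{lem:cover}, $\gamma_{\A'}$ can be improved at some
$u$. Regard $\U=\U_{4k}(\A,p(u))$ as an induced sub-ABox of $\A'$ with root $u$.
By Lemma~\ref{lem:local}, $\gamma_\U$ and $\gamma_{\A'}$ agree at all
individuals at distance at most $k$ from $u$. So, for every small $X\ni u$, the
improvement of $\gamma_{\A'}$ restricts to an improvement of $\gamma_\U|_X$ at
$u$. By (B3), $\gamma_\U$ is not optimal. Thus $\U$ is a counterexample.

From the input we can compute $k$, the types and their levels. We can therefore
write an MSO sentence that defines the counterexamples. It is decidable whether
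an MSO sentence has a finite model of treewidth less than
$k$~\cite{Courcelle90}.
\end{proof}

\section{Proofs of Section~\ref{sec:comp}: Computational Complexity}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\A_0$ be satisfiable with $\gamma_{\A_0}$ not optimal. Say that $\lambda$
\emph{satisfies} a pair $(a,C)$ if $C\in\lambda(a)$. Every optimal labelling of
$\A_0$ satisfies some pair $(a,C)$ with $C\notin\gamma_{\A_0}(a)$. Choose an
inclusion-minimal set
\[
(a_1,C_1),\dots,(a_r,C_r)
\]
of such pairs with the property that every optimal labelling satisfies one of
them. By the definition of $\gamma_{\A_0}$, we have $r\ge2$. By minimality, for
each $i$ there is an optimal $\lambda_i$ that satisfies the $i$-th pair and no
other.

Each $C_i$ belongs to a type and so does not contain $\bot$. Let $\B_i$ be $C_i$
read as a tree-shaped ABox with root $b_i$. It maps homomorphically into a model
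of $\T^0$, so it has a labelling. Each of its labellings satisfies $(b_i,C_i)$.

Take role names $Q$ and $S_{ij}$, for $1\le i\le r$ and $1\le j\le3$, that occur
in neither $\Ont$ nor $\A_0$. The query is
\[
q(x)=\exists y\,\exists\vec z\;\Bigl(Q(x,y)\wedge
\bigwedge_{i,j}\bigl(S_{ij}(y,z_{ij})\wedge C_i(z_{ij})\bigr)\Bigr).
\]

Given a 3-CNF formula $\Phi$, let $\A_\Phi$ consist of disjoint copies of
$\B_1,\dots,\B_r$, a copy of $\A_0$ for each variable $v$, an individual $o$,
and further individuals called \emph{tests}. Write $a_i^v$ for $a_i$ in the copy
for $v$. Each test is a $Q$-successor of $o$ and has exactly one
$S_{ij}$-successor for all $i,j$. This successor is $b_i$ unless stated
otherwise. The tests are the following.
\begin{itemize}
\item For each variable $v$ and each $i\ge3$, there is a test whose
$S_{i1}$-successor is $a_i^v$.
\item For each clause $\ell_1\vee\ell_2\vee\ell_3$ there is a test. If
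$\ell_j=v$, its $S_{2j}$-successor is $a_2^v$. If $\ell_j=\neg v$, its
$S_{1j}$-successor is $a_1^v$.
\end{itemize}
The construction uses only gadgets of constant size and can be done in \AC.

The new roles impose no compatibility conditions. So $\A_\Phi$ is satisfiable,
and its optimal labellings are the arbitrary combinations of optimal labellings
of its pieces, where $o$ and each test count as one piece.

Say that $\lambda$ \emph{triggers} a test if, for all $i,j$, the type of the
$S_{ij}$-successor of the test contains $C_i$. If $\lambda$ triggers a test,
then $q(o)$ holds in every model with labelling $\lambda$. If it triggers none,
then $q(o)$ fails in $\I_\lambda$. By Proposition~\ref{prop:red}, $o$ is an
RC-answer iff every optimal labelling triggers a test.

Suppose that $\Phi$ has a satisfying assignment. Use $\lambda_1$ on the copies
for true variables, $\lambda_2$ on the other copies, and any optimal labellings
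on the remaining pieces. No test of the first kind is triggered. If $\ell_j$ is
a true literal of a clause, the successor specified for $\ell_j$ lacks the
required concept. So no test of the second kind is triggered either.

Conversely, let $\lambda$ be optimal and trigger no test. By the tests of the
first kind, on each copy $\lambda$ satisfies no pair with $i\ge3$. So it
satisfies the first or the second pair. Make $v$ true iff
$C_1\in\lambda(a_1^v)$. As the test of a clause is not triggered, the clause
contains a literal $v$ with $C_2\notin\lambda(a_2^v)$, or a literal $\neg v$
with $C_1\notin\lambda(a_1^v)$. In both cases this literal is true.

Hence $o$ is an RC-answer to $q$ iff $\Phi$ is unsatisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Remark~\ref{rem:rooted}, we may assume that $q$ is rooted. Satisfiability of
$\A$ is the consistency of $\T^\delta\cup\A$. It is in \PT, and it is
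first-order definable if $\Ont$ is classically rewritable.

To show that $\vec a$ is not an RC-answer, guess $\rho$. Check that $\rho$ is
feasible, that it cannot be lowered at any single individual, and that
$\T^\delta\cup\A^\rho\not\models q(\vec a)$. By
Propositions~\ref{prop:classical} and~\ref{prop:red}, this gives the \coNP{}
upper bound.

\emph{Point 1.} Compute $\gamma_\A$ by Proposition~\ref{prop:alg}. Then apply
Propositions~\ref{prop:least} and~\ref{prop:classical}.

\emph{Point 2.} Take the classical rewriting of $q$ for $\T^\delta$, and replace
each atom $\delta_i(x)$ in it by the formula $\varphi_i(x)$ of
Proposition~\ref{prop:fo}. The result has the same answers over $\A$ as the
classical rewriting has over $\A^{\rho_\A}$. By Proposition~\ref{prop:least},
these are the RC-answers. A fixed first-order formula can be evaluated in \AC.

\emph{Point 3.} Hardness is Proposition~\ref{prop:hard}. Parity reduces in \AC{}
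to unsatisfiability of 3-CNF formulas and is not in \AC~\cite{FSS84}. Since the
ABoxes $\A_\Phi$ are satisfiable, the query is not in \AC{} and has no
RC-rewriting.

The final claim is Proposition~\ref{prop:dec}.
\end{proof}

\end{document}
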